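# How much of the Gröbner fan belongs to the true model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reverse engineering algorithm of Laubenbacher and Stigler takes a term order as input. The Gröbner fan method avoids this choice by scoring each model with the solid angle of the weight vectors that produce it. We determine the asymptotic score of the true model for $m$ random data points on $n$ variables over a finite field. The true model has the highest score after $\Theta(\ln n)$ data points, but it needs $\exp(\Theta(\sqrt n))$ data points to occupy any fixed fraction of the fan. The constant in the exponent is explicit, and comes from the asymptotics of integer partitions. We also find the expected data requirements when the weight vector is drawn once, and when it is redrawn after each experiment. The main step is to show that for a typical weight vector, the data requirement is asymptotically equal to the number of monomials that precede the leading monomial of the true model.

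## 1 Introduction

Laubenbacher and Stigler [13] model a biochemical network by polynomials over a finite field. Their *LS-algorithm* selects one of the many polynomials that fit the data by taking a normal form with respect to a term order. Just [12] showed how much depends on this order. For random data inputs and a fixed true model, the expected amount of data needed is polynomial in the number $n$ of variables for graded orders, and exponential in $n$ for random lex orders.

Both families are extreme cases among the orders given by weight vectors. Graded orders have nearly equal weights, and lex orders have weights that grow geometrically. The *Gröbner fan method* of Dimitrova, Jarrah, Laubenbacher and Stigler [8] uses all weight vectors at once. In the version implemented in the package Polynome [7], the score of a model is the total relative volume of the cones of the Gröbner fan [15] on which the LS-algorithm returns it. These volumes can be estimated by uniform sampling [6].

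We ask what score this method gives to the true model. The closest earlier question that we know of is due to Delgado-Eckert [5, Problem 4 and Remark 20], who asked for the success probability of a random term order on certain optimally designed data sets. He described this as difficult to estimate, and computed it instead for arbitrary linear orders of the monomials. We are not aware of any estimate for random weight vectors.

The answer involves a rate of growth between the two found in [12]. Suppose the true model depends on $k$ variables. Its score after $m$ experiments is of order $(\ln^2m/n)^k$ until $\ln m$ reaches the order $\sqrt n$. Nevertheless, after $O(\ln n)$ experiments every other model has a much smaller score.

The main difficulty is an interpolation problem: given $R$ monomials, can they fit arbitrary values at $(1-o(1))R$ random points? For the set of all monomials of degree at most $r$ over $\mathbb F_2$, Abbe, Shpilka and Wigderson [1] proved this for $r$ up to about $\sqrt{n/\ln n}$. Bhandari, Harsha, Saptharishi and Srinivasan [4] extended it to $r$ up to a small constant times $n$. We need it for initial segments of weight orders over any finite field. These lack the affine symmetry of the degree case, and for initial segments of lex orders the statement is false. We therefore prove two criteria for arbitrary sets of monomials that are closed under taking divisors.

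Section 2 sets up the questions and collects some tools. The proofs are in Section 3. Section 4 lists the conclusions and can be read directly after Subsection 2.2.

## 2 Mathematical background

We write $[n]=\{1,\dots,n\}$. Throughout, $F$ is a field with $q$ elements, $\mu$ is the uniform probability measure on $F^n$, and $\mathcal M=\{0,\dots,q-1\}^n$. All polynomials are linear combinations of monomials $x^\alpha$ with $\alpha\in\mathcal M$. These monomials form a basis of the functions on $F^n$.

The true model $h$ is a fixed polynomial in which exactly the variables $x_1,\dots,x_k$ occur, where $k\ge1$. Unless stated otherwise, limits are taken as $n\to\infty$ with $q$ and $h$ fixed. The letters $c$ and $K$ denote positive constants that may depend on $q$ and $h$ and may change from line to line.

### 2.1 The LS-algorithm and standard monomials

As in [12], the inputs $\bar x(1),\bar x(2),\dots$ are independent and uniform in $F^n$, and the responses are $h(\bar x(t))$. Let $C_m$ be the multiset of the first $m$ inputs.

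Fix a term order $\preceq$. A monomial is *standard* for $C_m$ if, as a function on $C_m$, it is not a linear combination of smaller monomials. We use the following familiar facts (see [12, Subsection 2.4]).

- Divisors of standard monomials are standard.
- A standard monomial stays standard when inputs are added.
- The LS-algorithm returns the unique linear combination of standard monomials that agrees with $h$ on $C_m$. No monomial of this output exceeds the leading monomial of $h$.

Let $\lambda$ be the least $m$ such that all monomials of $h$ are standard for $C_m$. The algorithm returns $h$ at step $m$ iff $m\ge\lambda$. If $x^\alpha$ is the leading monomial of $h$, we put
$$R=|\{\beta\in\mathcal M:\beta\prec\alpha\}|.$$
This number depends on the order but not on the data.

### 2.2 Two questions about random weight vectors

A vector $w\in(0,\infty)^n$ with rationally independent coordinates defines a term order, in which $\alpha\prec_w\beta$ iff $\langle\alpha,w\rangle<\langle\beta,w\rangle$. We take the $w_i$ to be the absolute values of independent standard normal variables, independent of the data. The direction of $w$ is then uniform in the positive orthant. Let $\mathcal W$ be the resulting probability space of term orders.

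**Definition 1** *The* share *$V_m(f)$ of a polynomial $f$ is the probability, over $w$ alone, that the LS-algorithm with order $\preceq_w$ returns $f$ at step $m$.*

Thus $V_m(f)$ is a function of the data. It is the relative solid angle of the part of the Gröbner fan on which the normal form is $f$.

**Question 2** *How large is $V_m(h)$, and when is it the largest share?*

Following [12], we write $\lambda_{h,\mathcal W}$ for $\lambda$ when one order is drawn from $\mathcal W$ and kept. We write $\kappa_{h,\mathcal W}$ for the first step at which $h$ is returned when a new independent order is drawn at every step.

**Question 3** *How large are $\lambda_{h,\mathcal W}$ and $\kappa_{h,\mathcal W}$, typically and on average?*

The answers involve the constants
$$\theta=\sqrt{2/\pi},\qquad \gamma=\pi\sqrt{\frac{2(q-1)}{3q}},$$
where $\theta$ is the density of $w_i$ at zero. They depend on $h$ through
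$$T(w)=\max\{\langle\alpha,w\rangle: x^\alpha\text{ occurs in }h\},\qquad v_h=\operatorname{vol}\{w\in[0,\infty)^k:T(w)\le1\}.$$
Note that $T$ depends only on $w_1,\dots,w_k$, and that $0<v_h\le1$.

### 2.3 Some facts about ranks and random samples

**Definition 4** *A set $A\subseteq\mathcal M$ is a* down-set *if its monomials are closed under taking divisors. For a multiset $C$ of points, $\operatorname{rk}_A(C)$ is the rank of the vectors $(\bar x^\beta)_{\beta\in A}$ for $\bar x\in C$. A linear relation among these vectors is an* $A$-relation. *The space of $A$-relations has dimension $\operatorname{nul}_A(C)=|C|-\operatorname{rk}_A(C)$. If this is zero, $C$ is* $A$-independent.

Initial segments of term orders are down-sets. The next lemma is a version of Shearer's inequality.

**Lemma 5** *Let $A$ be a down-set and let $S\subseteq F^n$. Then*

*(i) $\operatorname{rk}_A(S)\ge\mu(S)|A|$;*

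*(ii) $E\operatorname{nul}_A(C_m\cap S)\le\mu(S)\,E\operatorname{nul}_A(C_m)$.*

**Proof:** Let $\varphi$ be a translation-invariant submodular function on subsets of $F^n$ with $\varphi(\emptyset)=0$. List the points of $F^n$, and let $z_v$ be the increase of $\varphi$ when $v$ is added to the set of its predecessors. Submodularity gives $\varphi(S)\ge\sum_{v\in S}z_v$. Averaging over the translates of $S$ yields $\varphi(S)\ge\mu(S)\varphi(F^n)$.

The span of the monomials of a down-set is invariant under translations. So this inequality applies to $\varphi(S)=\operatorname{rk}_A(S)$, which gives (i). It also applies to $\varphi(S)=E\operatorname{rk}_A(C_m\cap S)$, which gives (ii) because $E|C_m\cap S|=\mu(S)m$. □

**Lemma 6** *If the leading monomial of a nonzero polynomial involves at most $d$ variables, then the polynomial is nonzero on a set of measure at least $q^{-d}$.*

**Proof:** We argue as in [12, Lemma 28]. No proper multiple of the leading monomial occurs in the polynomial. Hence the leading term survives every substitution of constants for the remaining variables. □

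The next lemma is a form of the bicriterion concentration inequality of Alon et al. [2, Theorem 3]. A related inequality for matroids is due to Samorodnitsky [16]. We include a short proof of the version that we need.

**Lemma 7** *Let $f$ be a function on finite multisets of points such that adding a point increases $f$ by an amount in $[0,1]$. Let $s>0$, and obtain $C'$ from $C_m$ by keeping each input independently with probability $p=s/(e^s-1)$. Then $Ee^{sf(C')}\le e^{sEf(C_m)}$.*

**Proof:** Fix a multiset $C$, and let $D=f(C+\bar x)-f(C)$ for a uniform point $\bar x$. By convexity,
$$1-p+pEe^{sD}\le1+p(e^s-1)ED\le e^{sED}.$$
Thus integrating out the last input replaces $f$, in an upper bound, by $C\mapsto Ef(C+\bar x)$. This function satisfies the same hypothesis, so the lemma follows by induction on $m$. □

Besides Chernoff bounds, we use two standard inequalities.

- *McDiarmid's inequality* [14]. If $X$ is a function of $m$ independent variables, each of which can change it by at most $a$, then $Pr(X\le EX-z)\le\exp(-2z^2/(a^2m))$ for $z>0$.
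- *The Berry–Esseen theorem* [9, XVI.5]. Let $X$ be a sum of independent variables $X_i$. Its distribution function differs from that of the normal law with the same mean and variance by at most $6\sum E|X_i-EX_i|^3/(\operatorname{Var}X)^{3/2}$.

## 3 Results

### 3.1 Bounds for an arbitrary term order

**Proposition 8** *Fix a term order and a nonzero $\alpha\in\mathcal M$, and let $A=\{\beta\in\mathcal M:\beta\prec\alpha\}$.*

*(i) If $C_m$ is $A$-independent, then $x^\alpha$ is not standard for $C_m$.*

*(ii) $Pr(x^\alpha\text{ is standard for }C_m)\le m^2/|A|$.*

*(iii) If $x^\alpha$ is the leading monomial of $h$, then*
$$E\lambda\le q^k(R+1)\qquad\text{and}\qquad E(\lambda-R)^+\le q^k\bigl(1+E\operatorname{nul}_A(C_R)\bigr).$$

**Proof:** If $C_m$ is $A$-independent, the monomials of $A$ span all functions on $C_m$. This proves (i).

By Lemma 5(i), the points whose vectors lie in the span of the vectors of $C_{t-1}$ form a set of measure at most $(t-1)/|A|$. Summing over $t\le m$ and using (i) gives (ii).

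For (iii), let $A^+=A\cup\{\alpha\}$. If $\lambda>t$, some monomial of $h$ is the leading monomial of a polynomial that vanishes on $C_t$. This polynomial lies in the span of $A^+$. By Lemma 6, the next input therefore increases $\operatorname{rk}_{A^+}$ with conditional probability at least $q^{-k}$. Summing over $t\ge m$ gives
$$q^{-k}E(\lambda-m)^+\le R+1-E\operatorname{rk}_A(C_m).$$
Now take $m=0$ and $m=R$. □

So the order of magnitude of $\lambda$ always lies between $\sqrt R$ and $R$. The lower end can occur.

**Example 9** *Let $h=x_1$, and take a lex order in which $x_1$ is the largest variable. Then $R=q^{n-1}$, and $\lambda$ is the first time that two inputs differ in the first coordinate only. By the birthday problem, $\lambda$ has order $\sqrt R$.*

Counting monomials is therefore not enough to find even the asymptotics of $\ln\lambda$. We have to determine when the first $A$-relation appears.

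### 3.2 Independence of random inputs

Our first criterion shows that there are few relations, and the second one removes those that remain. For $\beta\ne0$, we call $x_j$ the *last variable* of $\beta$ if $j$ is the largest index with $\beta_j>0$.

**Theorem 10** *For every $\varepsilon\in(0,1)$ there is $\delta=\delta(\varepsilon,q)>0$ with the following property. Let $A$ be a down-set of size $m$ in which each variable is the last variable of at most $\delta m$ elements. Then $E\operatorname{nul}_A(C_m)\le\varepsilon m$.*

**Proof:** We may assume $m\ge2$, and then $m\ge1/\delta$. Let $A^j$ consist of the elements of $A$ that involve only $x_1,\dots,x_j$, and put $a_j=|A^j\setminus A^{j-1}|\le\delta m$. Let $Z_j\subseteq F^m$ be the space of $A^j$-relations of $C_m$, and put $d_j=E\dim Z_j$. Then $d_0=m-1$ and the $d_j$ are nonincreasing. Suppose that $d_n>\varepsilon m$.

Fix $j$ with $a_j>0$. Let $G$ be the span of the monomials of $A^j\setminus A^{j-1}$, and let
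$$U=\{g\in G:(g(\bar x(t)))_{t\in[m]}\text{ is orthogonal to }Z_{j-1}\}.$$
Computing the rank of the pairing between $G$ and $Z_{j-1}$ in two ways gives
$$\dim Z_{j-1}-\dim Z_j=a_j-\dim U.\tag{1}$$

Write $g\in G$ as $\sum_{a=1}^{q-1}x_j^ag_a(x_1,\dots,x_{j-1})$. Let $S(g)\subseteq F^n$ be the set where some $g_a$ is nonzero, and call $g$ *wide* if $\mu(S(g))\ge\varepsilon/4$.

We first show that every subspace $U'\subseteq G$ of dimension at least $\varepsilon a_j/2$ contains a wide element. Put $S=\bigcup_{g\in U'}S(g)$. For each $a$, the coefficients $g_a$ lie in the span of a down-set $B_a$, and $\sum_a|B_a|=a_j$. By Lemma 5(i), the polynomials in the span of $B_a$ that vanish outside $S$ form a space of dimension at most $\mu(S)|B_a|$. Hence $\dim U'\le\mu(S)a_j$, and so $\mu(S)\ge\varepsilon/2$. For a uniform $g\in U'$, each point of $S$ lies in $S(g)$ with probability at least $1-1/q\ge1/2$. Thus some $g\in U'$ is wide.

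Next we bound $Pr(g\in U)$ for a fixed wide $g$. The projection of $Z_{j-1}$ onto the coordinates $t$ with $\bar x(t)\in S(g)$ has dimension
$$X=\operatorname{nul}_{A^{j-1}}(C_m)-\operatorname{nul}_{A^{j-1}}(C_m\setminus S(g)).$$
By Lemma 5(ii), $EX\ge\mu(S(g))d_{j-1}\ge\varepsilon^2m/4$. Changing one input changes $X$ by at most $2$. Hence $Pr(X\le\varepsilon^2m/8)\le e^{-\varepsilon^4m/128}$.

Now condition on the first $j-1$ coordinates of all inputs. This fixes $Z_{j-1}$ and $X$, and leaves the values $g(\bar x(t))$ independent. Such a value is zero if $\bar x(t)\notin S(g)$. Otherwise it is a nonconstant function of $x_j(t)$, so it equals any given element of $F$ with probability at most $1-1/q$. The condition $g\in U$ determines $X$ of the nonconstant values from the others. Its conditional probability is therefore at most $(1-1/q)^X$.

A union bound over the wide elements of $G$ gives
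$$Pr(\dim U\ge\varepsilon a_j/2)\le q^{\delta m}\left(e^{-\varepsilon^4m/128}+e^{-\varepsilon^2m/(8q)}\right).$$
Since $m\ge1/\delta$, this is at most $\varepsilon/2$ if $\delta$ is small enough. Then $E\dim U\le\varepsilon a_j$, and (1) gives $d_{j-1}-d_j\ge(1-\varepsilon)a_j$. As $\sum_ja_j=m-1$, we obtain $d_n\le\varepsilon(m-1)$, a contradiction. □

In the second criterion, a set $Y$ of variables is held in reserve. The device of freezing the other coordinates, so that the remaining conditions become linear, was used by Ben-Eliezer, Hod and Lovett [3] for the bias of random polynomials. We write $e_i$ for the $i$-th unit vector.

**Theorem 11** *Let $Y\subseteq[n]$ have size $L$. Let $A'$ and $B\ne\emptyset$ be down-sets that involve no variable from $Y$, and let*
$$A\supseteq A'\cup\{\beta+e_i:\beta\in B,\ i\in Y\}.$$
*Suppose that $0<\varepsilon<1$, $m\ge2$, and*
$$E\operatorname{nul}_{A'}(C_m)\le L|B|/4,\qquad L\ge12\varepsilon^{-1}\ln m.$$
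*Then $C_{\lfloor(1-\varepsilon)m\rfloor}$ is $A$-independent with probability at least $1-4m^{-2}-e^{-\varepsilon^2m/2}$.*

**Proof:** Let $\Lambda\subseteq[m]$ contain each index independently with probability $p=\varepsilon/(e^\varepsilon-1)\ge1-\varepsilon/2$. Let $C'$ consist of the inputs indexed by $\Lambda$. We have $Pr(|\Lambda|<(1-\varepsilon)m)\le e^{-\varepsilon^2m/2}$, and given $\Lambda$, the points of $C'$ are independent and uniform. So it suffices to show that $C'$ is $A$-independent with probability at least $1-4m^{-2}$.

For $J\subseteq[m]$ of size $r\ge1$, let $S_J$ be the set of points whose $B$-vectors lie in the span of the $B$-vectors of the inputs indexed by $J$. By Lemma 5(i), $\mu(S_J)\le r/|B|$.

Condition on the inputs indexed by $J$, and consider $f(C)=\operatorname{nul}_{A'}(C\cap S_J)$. By Lemma 5(ii), its expected value on the other $m-r$ inputs is at most $rL/4$. By Lemma 7 and Markov's inequality, its value on the inputs indexed by $\Lambda\setminus J$ exceeds $rL/2$ with probability at most $e^{-\varepsilon rL/4}\le m^{-3r}$. The inputs indexed by $\Lambda\cap J$ add at most $r$ to this value. Hence, outside an event of probability $\sum_{r\ge1}m^rm^{-3r}\le2m^{-2}$,
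$$\operatorname{nul}_{A'}(C'\cap S_J)\le|J|(1+L/2)\quad\text{for all nonempty }J\subseteq[m].\tag{2}$$

Condition (2) depends only on $\Lambda$ and on the coordinates outside $Y$. Fix these so that (2) holds. Let $(z_t)_{t\in\Lambda}$ be a nonzero $A'$-relation, and let $r$ be the $B$-rank of the inputs in its support. Then $r\ge1$, because $0\in B$. These inputs lie in some $S_J$ with $|J|=r$. So there are at most $m^rq^{r(1+L/2)}$ such relations with a given $r$.

For $z$ to be an $A$-relation, each $i\in Y$ must satisfy
$$\sum_{t\in\Lambda}z_t\,\bar x(t)^\beta\,x_i(t)=0\qquad\text{for all }\beta\in B.$$
This is a linear system of rank $r$ in the uniform variables $x_i(t)$. The $L$ systems are independent, so they all hold with probability $q^{-rL}$. Since $q^{1-L/2}\le2^{1-6\ln m}\le2m^{-4}$, a nonzero $A$-relation exists with conditional probability at most
$$\sum_{r\ge1}(mq^{1-L/2})^r\le\sum_{r\ge1}(2m^{-3})^r\le2m^{-2}.\qquad\square$$

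### 3.3 Evenly spread weights

After rescaling, the small coordinates of a random weight vector are spread out roughly like $1,2,3,\dots$. In this subsection we treat deterministic vectors of this kind. All estimates are for $N\to\infty$ and are uniform in $n$ and $u$.

**Definition 12** *For $u\in(0,\infty)^n$, let $\Pi(z)=|\{i:u_i\le z\}|$. We call $u$* $N$-regular *if $|\Pi(z)-z|\le N^{2/5}$ for $0\le z\le N^{3/5}$, and $\Pi(z)\le2z$ for $z\ge N^{3/5}$.*

Put $A(z)=\{\beta\in\mathcal M:\langle\beta,u\rangle<z\}$ and $P(z)=|A(z)|$. For $u_i=i$, the function $P$ counts partitions in which no part appears $q$ or more times. The next lemma is thus an estimate of Hardy–Ramanujan type [11]. We prove it by the usual method of independent multiplicities (compare [10]). Let $\psi(z)=\ln\sum_{a=0}^{q-1}e^{-az}$.

**Lemma 13** *If $u$ is $N$-regular, there is $b\sim\gamma/(2\sqrt N)$ such that, with $\Xi=\exp\sum_i\psi(bu_i)$,*
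$$P(z)=\Theta\bigl(\Xi\,e^{bz}N^{-1/4}\bigr)\qquad\text{for }N-N^{3/5}\le z\le N.$$
*Moreover, $\ln P(N)\sim\gamma\sqrt N$.*

**Proof:** Let $\varphi$ be smooth on $[0,\infty)$, with $\varphi$ and $\varphi'$ decaying exponentially. For $b=\Theta(N^{-1/2})$, regularity gives
$$\sum_i\varphi(bu_i)=-\int_0^\infty\Pi(z)\,b\varphi'(bz)\,dz=\frac1b\int_0^\infty\varphi+O(N^{2/5}).\tag{3}$$
Since $\psi(z)=\ln(1-e^{-qz})-\ln(1-e^{-z})$, we have $\int_0^\infty\psi=(1-1/q)\pi^2/6=\gamma^2/4$.

Choose $\beta\in\mathcal M$ with probability $e^{-b\langle\beta,u\rangle}/\Xi$, and put $X=\langle\beta,u\rangle$. The coordinates of $\beta$ are independent. By (3) and integration by parts,
$$EX=-\sum_iu_i\psi'(bu_i)\sim\frac{\gamma^2}{4b^2},\qquad\operatorname{Var}X=\sum_iu_i^2\psi''(bu_i)\sim\frac{\gamma^2}{2b^3}.$$
By continuity we can choose $b\sim\gamma/(2\sqrt N)$ with $EX=N$. The standard deviation is then $\Theta(N^{3/4})$. The third absolute central moments sum to $O(\sum_iu_i^3e^{-bu_i})=O(N^2)$, so the Berry–Esseen error is $O(N^{-1/4})$.

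It follows that $X$ lies in any given interval of length $\sqrt N$ with probability $O(N^{-1/4})$. It also follows that, for a sufficiently large constant $K$ and all $z$ in the stated range, $Pr(z-K\sqrt N\le X<z)\ge N^{-1/4}$. Inserting these two bounds in the identity
$$P(z)=\Xi\,E\bigl(e^{bX}\mathbf 1_{X<z}\bigr)$$
proves the first assertion. The second follows because $\ln\Xi$ and $bN$ are both asymptotic to $\gamma\sqrt N/2$. □

**Theorem 14** *Let $u$ be $N$-regular, with rationally independent coordinates and $T(u)=N$. Then for the order $\preceq_u$,*
$$E|\lambda-R|=o(R)\qquad\text{and}\qquad\ln R\sim\gamma\sqrt N.$$

**Proof:** Let $A=A(N)$, so that $R=|A|=P(N)$. Lemma 13 gives the estimate of $\ln R$, as well as positive constants $c_0,K_0$ with
$$c_0e^{-by}R\le P(N-y)\le K_0e^{-by}R\qquad(0\le y\le N^{3/5}).\tag{4}$$
We will repeatedly use the fact that at most $P(z-u_i)$ elements of $A(z)$ involve $x_i$.

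*Upper bound.* List the variables by increasing weight, and let $y_0=\sqrt N\ln\ln N$. By (4), a variable of weight at least $y_0$ occurs in only $o(R)$ elements of $A$. The number of elements of $A$ that involve no such variable is at most
$$e^{bN}\exp\sum_{u_i<y_0}\psi(bu_i)=O(N^{1/4}R)\exp\Bigl(-\sum_{u_i\ge y_0}\psi(bu_i)\Bigr).$$
At least $\sqrt N$ weights lie in $[y_0,2y_0]$, and each contributes at least $(\ln N)^{-K}$ to the last sum. So this number is also $o(R)$.

Hence every variable is the last variable of only $o(R)$ elements of $A$. Theorem 10 gives $E\operatorname{nul}_A(C_R)=o(R)$, and Proposition 8(iii) gives $E(\lambda-R)^+=o(R)$.

*Lower bound.* Fix $0<\varepsilon<1/2$, and put
$$L=\lceil12\varepsilon^{-1}\ln R\rceil,\qquad\eta=\min\{\varepsilon,c_0/2\}/K_0,\qquad y=b^{-1}\ln(L/\eta).$$
Then $L=\Theta(\sqrt N)$, $y=O(\sqrt N\ln N)$ and $Le^{-by}=\eta$. By regularity there is a set $Y$ of $L$ variables with weights in $(y,y+2L]$. Let $A'$ and $B$ consist of the elements of $A$ and of $A(N-y-2L)$, respectively, that involve no variable from $Y$. Then $\beta+e_i\in A$ for all $\beta\in B$ and $i\in Y$. By (4),
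$$|A'|\ge R-LP(N-y)\ge(1-\varepsilon)R,$$
$$|B|\ge P(N-y-2L)-LP(N-2y-2L)\ge\tfrac12c_0e^{-b(y+2L)}R.$$
Thus $L|B|\ge\frac12c_0\eta e^{-2bL}R$. Since $bL$ is bounded, this is at least a positive constant, depending on $\varepsilon$, times $R$.

Let $m=|A'|$. Every variable is the last variable of only $o(m)$ elements of $A'$, so Theorem 10 gives $E\operatorname{nul}_{A'}(C_m)=o(R)$. For large $N$ the hypotheses of Theorem 11 therefore hold. Together with Proposition 8(i), that theorem shows that $\lambda>(1-\varepsilon)^2R$ with probability $1-o(1)$. As $\varepsilon$ was arbitrary, $E(R-\lambda)^+=o(R)$. □

### 3.4 Random weight orders

From now on $w$ is random and $u=\theta nw$. The two vectors define the same order.

**Lemma 15** *Condition on any values of $w_1,\dots,w_k$, and let $1\le N\le n^{11/10}$. Then $u$ fails to be $N$-regular with probability $O(\exp(-cN^{1/5}))$.*

**Proof:** Up to an error of at most $k$, the count $\Pi(z)$ is binomial with mean $(n-k)Pr(w_n\le z/(\theta n))$. This mean is at most $z$. It equals $z-O(z/n+z^3/n^2)$, which is $z-O(1)$ for $z\le N^{3/5}+1$. In this range, Chernoff bounds show that a deviation of $N^{2/5}/2$ has probability $O(\exp(-cN^{1/5}))$. For $z\ge N^{3/5}$ they give $Pr(\Pi(z)>3z/2)=O(e^{-cz})$. Now sum over integers $z$ and use the monotonicity of $\Pi$. □

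**Theorem 16** *For an order drawn from $\mathcal W$,*
$$\frac{\lambda_{h,\mathcal W}}{R}\to1\qquad\text{and}\qquad\frac{\ln\lambda_{h,\mathcal W}}{\sqrt n}-\gamma\sqrt{\theta\,T(w)}\to0$$
*in probability.*

**Proof:** Condition on $w_1,\dots,w_k$, and apply Lemma 15 and Theorem 14 with $N=\theta nT(w)$. □

We can now compute the share of the true model. The estimate has vanishing relative error even when the share is very small.

**Theorem 17** *Let $m=m(n)$ tend to infinity at any rate, and put*
$$p_m=Pr\left(T(w)\le\frac{\ln^2m}{\gamma^2\theta n}\right).$$
*Then $E|V_m(h)/p_m-1|\to0$.*

**Proof:** Put $N=\theta nT(w)$ and $N_0=(\ln m/\gamma)^2$, so that $p_m=Pr(N\le N_0)$. Let $\mathcal E$ be the event that exactly one of $\lambda\le m$ and $N\le N_0$ holds. Since $E|V_m(h)-p_m|\le Pr(\mathcal E)$, it suffices to prove $Pr(\mathcal E)=o(p_m)$.

By passing to subsequences we may assume that $N_0/n$ has a limit in $[0,\infty]$. If the limit is not zero, then $p_m$ is bounded away from zero. In this case the claim follows from Theorem 16, because $T(w)$ has a continuous distribution.

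Suppose now that $N_0=o(n)$. The density of $(w_1,\dots,w_k)$ is at most $\theta^k$ and tends to $\theta^k$ at the origin. Therefore
$$Pr(N\le z)\le v_h(z/n)^k,\quad\text{with asymptotic equality if }z=o(n).\tag{5}$$
Fix a small $\varepsilon>0$. We distinguish four ranges of $N$.

1. The event that $N<\varepsilon N_0$ or $|N/N_0-1|<\varepsilon$ has probability $O(\varepsilon p_m)$, by (5).
2. For the other values $N\le16N_0$, Lemma 15 and Theorem 14 show that the conditional probability of $\mathcal E$ given $w_1,\dots,w_k$ tends to zero uniformly. These values contribute $o(p_m)$.
3. If $16N_0<N\le n^{11/10}$, then $m^2\le e^{\gamma\sqrt N/2}$, whereas $R\ge e^{3\gamma\sqrt N/4}$ whenever $u$ is $N$-regular. By Proposition 8(ii) and Lemma 15, the conditional probability of $\lambda\le m$ is $O(\exp(-cN^{1/5}))$. By (5), this range contributes at most
$$Kp_m\sum_{j\ge4}2^{jk}\exp\bigl(-c(2^jN_0)^{1/5}\bigr)=o(p_m).$$
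4. Finally, $Pr(N>n^{11/10})=O(\exp(-cn^{1/5}))=o(p_m)$.

Letting $\varepsilon\to0$ completes the proof. □

**Corollary 18** *(i) If $m\to\infty$ and $\ln m=o(\sqrt n)$, then with probability tending to one,*
$$V_m(h)=(1+o(1))\,v_h\left(\frac{\ln^2m}{\gamma^2n}\right)^k.$$

*(ii) Let $0<a<1$, and let $t_a$ be the $a$-quantile of $T(w)$. With probability tending to one, the least $m$ with $V_m(h)\ge a$ is $\exp\bigl((\gamma+o(1))\sqrt{\theta t_an}\bigr)$.*

**Proof:** Part (i) follows from Theorem 17 and (5). For (ii), use Theorem 17, the monotonicity of $V_m(h)$ in $m$, and the fact that the distribution function of $T(w)$ is continuous and strictly increasing on $(0,\infty)$. □

### 3.5 The model with the largest share

Let $\xi$ be the first time at which the inputs have shown all $q^k$ patterns on $x_1,\dots,x_k$. Its distribution does not depend on $n$, and its mean is finite.

**Lemma 19** *If $m\ge\xi$, then $V_m(h)\ge cn^{-k}$.*

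**Proof:** Suppose that $T(w)\le1/n$ and that $w_i>1/n$ for all $i>k$. This has probability at least $cn^{-k}(1-\theta/n)^n$. Then all monomials up to the leading monomial of $h$ involve only $x_1,\dots,x_k$. They are linearly independent on $C_m$, and hence they are all standard. □

**Theorem 20** *(i) With probability tending to one, the inequality*
$$V_m(f)\le Kn^{-1/2}\,V_m(h)$$
*holds simultaneously for all $m\ge(2k+1)q^{3k}\ln n$ and all $f\ne h$.*

*(ii) If $m\le(1-\varepsilon)\log_qn$ for a fixed $\varepsilon>0$, then with probability tending to one some $f\ne h$ has $V_m(f)=V_m(h)$.*

**Proof:** For (i), put
$$m_1=\lceil(2k+1)q^{3k}\ln n\rceil,\qquad m_2=\lceil\exp(n^{1/5})\rceil,\qquad d=\lceil n^{1/10}\rceil.$$
We first show that with probability tending to one the data have the following three properties.

(a) *We have $\xi\le m_1$, and no $f\ne h$ in at most $2k$ variables agrees with $h$ on $C_{m_1}$.* There are $O(n^{2k})$ such polynomials $f$. Each agrees with $h$ on $C_{m_1}$ with probability at most $(1-q^{-3k})^{m_1}\le n^{-2k-1}$.

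(b) *The probability over $w$ that some variable of weight $w_i>n^{-1/2}$ is standard for $C_{m_2}$ is at most $n^{-k-1}$.* Apply Lemmas 15 and 13 with $N=\theta\sqrt n$. Outside an event of probability $O(\exp(-cn^{1/10}))$, each such variable has at least $\exp(cn^{1/4})$ predecessors. By Proposition 8(ii), the probability in question, averaged over the data, is at most
$$O(\exp(-cn^{1/10}))+nm_2^2\exp(-cn^{1/4}).$$
Markov's inequality now gives (b).

(c) *Every nonzero polynomial that vanishes on $C_{m_2}$ has a monomial in more than $d$ variables.* At most $(qn)^d$ monomials involve $d$ or fewer variables. By Lemma 6, (c) fails with probability at most $q^{(qn)^d}(1-q^{-d})^{m_2}=o(1)$.

Fix data with these properties. Let $m\ge m_1$, and let $f\ne h$ agree with $h$ on $C_m$.

*Case 1: $m\le m_2$.* By (a), at least $2k+1$ variables occur in $f$. If the algorithm returns $f$, they are all standard for $C_m$, and hence for $C_{m_2}$. By (b),
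$$V_m(f)\le n^{-k-1}+(\theta n^{-1/2})^{2k+1}\le2n^{-k-1/2}.$$

*Case 2: $m>m_2$.* By (c), applied to $f-h$, some monomial of $f$ involves more than $d$ variables. If the algorithm returns $f$, the weight of this monomial is at most $T(w)$. Since $Ew_i=\theta>1/4$,
$$V_m(f)\le Pr(T(w)>d/4)+Pr(w_1+\dots+w_d\le d/4)=O(e^{-cd}).$$

In both cases (i) follows from Lemma 19.

For (ii), note that given the first coordinates of the inputs, each $x_j$ with $j>k$ agrees with $x_1$ on $C_m$ independently with probability $q^{-m}\ge n^{\varepsilon-1}$. So with probability tending to one some $x_j$ does. Exchanging $x_1$ and $x_j$ preserves both the data and the distribution of $w$, but it changes $h$. □

### 3.6 $E(\lambda)$ and $E(\kappa)$ for random weight orders

The mean of $\lambda_{h,\mathcal W}$ is much larger than its typical value, because it is dominated by rare vectors with large $T(w)$. Let $H=\sum_{a=1}^{q-1}1/a$, and let $\sigma$ be the largest Euclidean norm of an exponent vector that occurs in $h$.

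**Theorem 21** $\displaystyle\ \ln E(\lambda_{h,\mathcal W})\sim\tfrac32(\sigma\theta Hn)^{2/3}.$

**Proof:** The variable $T(w)$ is at most $\sigma\|(w_1,\dots,w_k)\|_2$, and it dominates a centered normal variable of variance $\sigma^2$. Hence
$$\ln Pr(T(w)>z)\sim-z^2/(2\sigma^2)\qquad(z\to\infty).\tag{6}$$

For $a,s>0$ we have $Ee^{-asw_i}\le\theta/(as)$. Thus, for every $s>0$,
$$E(R\mid w_1,\dots,w_k)\le q^ke^{sT(w)}(1+\theta H/s)^n.$$
With $s=\sqrt{\theta Hn/T(w)}$, this is at most $q^k\exp(2\sqrt{\theta HnT(w)})$. The function $2\sqrt{\theta Hnz}-z^2/(2\sigma^2)$ attains its maximum $\frac32(\sigma\theta Hn)^{2/3}$ at
$$z_0=\sigma^{4/3}(\theta Hn)^{1/3}.$$
The upper bound follows from Proposition 8(iii) and (6), by summing over unit intervals of values of $T(w)$.

For the lower bound, put $d=\lfloor(\sigma\theta Hn)^{2/3}\rfloor$, so that $d^2\sim\theta Hnz_0$ and $z_0^2/\sigma^2\sim d$. Set aside $\lceil n^{9/10}\rceil$ variables other than $x_1,\dots,x_k$, and let $Y$ consist of those among them with $w_i\le1$. Since $Pr(w_i\le1)>1/2$, we have $|Y|\ge n^{9/10}/2$ with probability $1-o(1)$.

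Let $B$ be the down-set of monomials in the remaining $n'\sim n$ variables that involve at most $d$ variables and have $w$-weight less than $z_0-1$. Then $\ln|B|\le d\ln(qn)=o(n^{9/10})$.

Suppose that $T(w)>z_0$ and $|Y|\ge n^{9/10}/2$. Apply Theorem 11 to the predecessors of the leading monomial of $h$, with $A'=\emptyset$, $m=|B|$ and $\varepsilon=1/2$. Together with Proposition 8(i), this gives $E(\lambda\mid w)\ge c|B|$. (For bounded $|B|$ this inequality is trivial.) Since $T(w)$, $Y$ and $B$ are independent, (6) yields
$$E(\lambda_{h,\mathcal W})\ge e^{-d/2-o(d)}\,E|B|.\tag{7}$$

Fix $d$ of the remaining variables and exponents $a_1,\dots,a_d\in[q-1]$. The corresponding monomial lies in $B$ iff the $d$ weights lie in a simplex of volume $(z_0-1)^d/(d!\prod a_i)$. The mean of the squared Euclidean norm over this simplex is at most $2z_0^2/d=O(1)$. By Jensen's inequality, the mean of the density of the weights over the simplex is at least $c\theta^d$. Summing over the variables and exponents and using Stirling's formula, we get
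$$E|B|\ge c\binom{n'}d\frac{(\theta H(z_0-1))^d}{d!}=\left(\frac{(e^2+o(1))\,\theta Hnz_0}{d^2}\right)^d=e^{2d+o(d)}.$$
With (7), this proves the lower bound. □

**Theorem 22** *Let $\rho=v_h\bigl(k^2\ln^2n/(\gamma^2n)\bigr)^k$. Then $\rho\,\kappa_{h,\mathcal W}$ converges in distribution to an exponential variable of mean one, and $E(\kappa_{h,\mathcal W})\sim1/\rho$.*

**Proof:** Write $\kappa=\kappa_{h,\mathcal W}$ and $V_m=V_m(h)$. Given the data, $\kappa$ is the time of the first success in independent trials with nondecreasing success probabilities $V_m$.

Fix $z>0$, and put $m_0=\lceil1/(\rho\ln n)\rceil$ and $m_1=\lfloor z/\rho\rfloor$. Both numbers have logarithm asymptotic to $k\ln n$. By Corollary 18(i), $V_{m_0}/\rho$ and $V_{m_1}/\rho$ tend to one in probability. The conditional probability of $\kappa>m_1$ lies between $(1-V_{m_1})^{m_1}$ and $(1-V_{m_0})^{m_1-m_0}$, so it tends to $e^{-z}$ in probability. This proves the convergence in distribution, and hence also $\liminf\rho E\kappa\ge1$.

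For the upper bound, let $\Gamma$ be the set of weight vectors with $R\le\sqrt{m_0}$. Lemmas 13 and 15 and estimate (5), applied to values of $N$ between $\frac1{10}(\ln m_0/\gamma)^2$ and $\frac15(\ln m_0/\gamma)^2$, show that $Pr(\Gamma)\ge c\rho$. For $w\in\Gamma$, Proposition 8(iii) gives $Pr(\lambda>m_0\mid w)\le2q^km_0^{-1/2}$. By Markov's inequality, the event $\mathcal E$ that $V_{m_0}<Pr(\Gamma)/2$ has probability $O(m_0^{-1/2})$.

Given the data, the conditional mean of $\rho\kappa$ is at most $\rho m_0+\rho/V_{m_0}$. This quantity tends to one in probability and is bounded outside $\mathcal E$. On $\mathcal E$ we use Lemma 19 instead, which bounds the conditional mean of $\kappa$ by $\xi+Kn^k$. Thus $\mathcal E$ contributes at most $\rho E\xi+K\rho n^km_0^{-1/2}=o(1)$ to $\rho E\kappa$. □

**Corollary 23** *$E(\lambda_{h,\mathcal W})=\exp(\Theta(n^{2/3}))$, while $E(\kappa_{h,\mathcal W})=\Theta(n^k/\ln^{2k}n)$.*

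## 4 Summary of results and discussion

Let the true model $h$ be a fixed nonconstant polynomial in $k$ variables, and let the data inputs be uniformly random.

1. If $R$ monomials precede the leading monomial of $h$, then for every term order the data requirement has order of magnitude between $\sqrt R$ and $R$ (Proposition 8). For a typical weight vector it is $(1+o(1))R$, and its logarithm is asymptotic to $\gamma\sqrt{\theta nT(w)}$ (Theorem 16).

2. If $m\to\infty$ and $\ln m=o(\sqrt n)$, the true model occupies a fraction $(1+o(1))\,v_h(\ln^2m/(\gamma^2n))^k$ of the Gröbner fan. It reaches any fixed fraction in $(0,1)$ after $\exp(\Theta(\sqrt n))$ data points (Theorem 17 and Corollary 18). For example, the Boolean function $h=x_1$ gains half of the fan after $\exp((1.33\ldots+o(1))\sqrt n)$ data points.

3. After $\Theta(\ln n)$ data points the true model has a larger share than any other model, and it keeps this lead from then on (Theorem 20).

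4. If one random weight vector is kept throughout, the expected data requirement is $\exp\bigl((\frac32+o(1))(\sigma\theta Hn)^{2/3}\bigr)$ (Theorem 21).

5. If the weight vector is redrawn after each experiment, the expected time until $h$ first appears is asymptotic to $v_h^{-1}(\gamma^2n/(k^2\ln^2n))^k$ (Theorem 22).

Items 2 and 3 separate two uses of the Gröbner fan method. As a way of ranking the candidates for one regulatory function, it needs only logarithmically many data points, as does the LS-algorithm with preprocessing in [12]. But the scores should not be read as probabilities that the models are correct. On data sets of polynomial size, almost the whole fan belongs to wrong models, each of which has a negligible share compared with $h$.

Item 2 also gives the cost of estimating the scores by sampling. In its range, on the order of $(n/\ln^2m)^k$ weight vectors have to be drawn before $h$ is seen even once. Additional experiments reduce this number very slowly.

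These conclusions are asymptotic, and they assume independent, uniform inputs and noise-free responses. They do not cover time series, and the constants need not be accurate for small networks. We have also not determined the size of the error in $\lambda=(1+o(1))R$. If the monomials behaved like the columns of a uniformly random matrix, then $\lambda-R$ would be bounded in probability. It remains open whether this holds for a random weight order.
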